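\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Pb}{\overline{P}}

\begin{document}

\title{On the tradeoff of average delay and average power\\ for fading links with finitely many rates:\\ a uniform formula with bounded error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter buffers randomly arriving packets and sends them over a fading link. In each slot it chooses one of finitely many batch sizes, at a convex power cost. Let $Q^*(V)$ be the least average queue length when the average power may exceed the minimum needed for stability by $V$. For IID inputs and monotone policies, Vineeth and Mukherji identified three regimes, in which $Q^*(V)$ is bounded, of order $\log(1/V)$, or of order $1/V$. The last occurs when the arrival rate is a breakpoint of the minimum power function.

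We determine $Q^*(V)$, over all causal policies, up to a bounded additive error. Arrivals and fading may be driven by a finite irreducible Markov chain, subject to a non-degeneracy condition that the earlier assumptions imply. The error is uniform over compact families of such chains, including families in which the arrival rate passes through a breakpoint. One explicit formula therefore covers the three regimes and the transitions between them. At a breakpoint it gives $Q^*(V)=\kappa/V+\theta^{-1}\log(1/V)+O(1)$ with explicit constants, the logarithm being absent at the first breakpoint. A monotone policy with two thresholds attains the formula. In the bounded regime we find the exact coefficient of the $V\log(1/V)$ correction. An example shows that the bounded error need not converge.
\end{abstract}

\section{Introduction}

A transmitter on a fading link saves power by waiting for good channel states, and pays for the saving in delay. We study this tradeoff when an integer number of packets is served in each slot. The least average power $c(\lambda)$ that supports an arrival rate $\lambda$ is then piecewise linear, with pieces joining at $0=a_0<a_1<\dots<a_K$. The quantity of interest is the minimum average queue length $Q^*(V)$ under the power budget $c(\lambda)+V$. By Little's law, the corresponding average delay is $Q^*(V)/\lambda$.

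Vineeth and Mukherji \cite{vm} showed that the behaviour as $V\downarrow0$ depends on the position of $\lambda$. They distinguish Case 1 ($\lambda<a_1$), Case 2 ($a_k<\lambda<a_{k+1}$, $k\ge1$) and Case 3 ($\lambda=a_k$). Their main results are the lower bounds $\Omega(\log(1/V))$ in Case 2 and $\Omega(1/V)$ in Case 3, for IID inputs and a class of monotone stationary policies that they call admissible.

These bounds leave the size of $Q^*(V)$ open. They also change discontinuously with $\lambda$, so they do not say what a given budget buys when $\lambda$ is close to a breakpoint. We settle both questions up to a bounded number of packets. Our results hold for all causal policies and finite-state Markov inputs, under the non-degeneracy assumption (A) of Section \ref{sec:walks}.

\subsection{Related work}

For strictly convex power functions, Berry and Gallager \cite{bg} proved an $\Omega(1/\sqrt V)$ lower bound, and Neely \cite{neely07} attained it up to a logarithmic factor. For piecewise linear functions, \cite{neely07} gives the upper bound $O(\log(1/V))$ between breakpoints, an example in which this order is necessary, and the general upper bound $O(1/V)$. The later analysis in \cite{neely14} also assumes that $\lambda$ lies strictly between breakpoints. Huang and Neely \cite{hn} prove the $O(1/V)$ bound for Markov inputs. The closest work is \cite{vm}, together with the thesis \cite{thesis}, which adds matching admissible policies and some lower bounds for ergodic inputs. Table \ref{tab} compares these results with ours.

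\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|p{0.35\textwidth}|p{0.38\textwidth}|}
\hline
 & \textbf{Known} \cite{vm,thesis,neely07} (IID inputs, admissible policies) & \textbf{This paper} (Markov inputs satisfying (A), all policies)\\ \hline
Case 1 & $Q_0-O(V\log(1/V))$, for one fade state, $a_1=1$, and non-idling deterministic policies & $Q_0-\frac{V}{\Delta_1\delta\omega}\log\frac1V+O(V)$\\ \hline
Case 2 & $\Theta(\log(1/V))$ & $\frac1{|\omega|}\log\frac1V+O(1)$\\ \hline
Case 3 & $\Theta(1/V)$ & $\frac{\Delta_k\sigma^2}{4V}+\frac1\theta\log\frac1V+O(1)$\\ \hline
$\lambda\to a_k$, $V\downarrow0$ & Not treated & Theorem \ref{thm:main}, with error $O(1)$\\ \hline
\end{tabular}
\caption{The minimum average queue length. The constants are defined in Sections \ref{sec:form}--\ref{sec:main}.}
\label{tab}
\end{table}

Another line of work computes the optimal curve of a given system by linear programming and shows that threshold policies are optimal \cite{lcl,ccls,zcls}. Recently, Qu and Varma \cite{qv} studied a birth--death queue with controlled arrivals and a smooth reward. They prove lower bounds without monotonicity, and their logarithmic bounds match when the reward is linear. We know of no earlier work that finds either coefficient in Case 3 for the present model, or gives a sharp estimate that is uniform across a breakpoint.

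Several of our tools are classical. Bounding the stationary distribution in terms of the excess power is the approach of \cite{vm}, which uses the truncated test functions of \cite{bgt}. The truncated exponential law that appears below is the stationary law of a Brownian motion regulated at two barriers \cite{harrison,ht}. Logarithmic safety stocks are familiar from heavy traffic control \cite{bw}. We treat Markov inputs with exponential martingales \cite{asmussen} and the Poisson equation; see \cite{hg} for a recent use of the latter in queueing.

\subsection{Overview of the paper}

Section \ref{sec:model} describes the model. Section \ref{sec:form} reduces an arbitrary policy to a single stationary slot and gives an identity for its excess power. Section \ref{sec:prelim} bounds the stationary distribution without any monotonicity assumption. Section \ref{sec:main} contains the main theorem and its consequences, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

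\subsection{Notation and conventions}

We write $x^+=\max(x,0)$, $x^-=(-x)^+$, and $\E[X;\mathcal E]=\E[X\I\{\mathcal E\}]$. Logarithms are natural. Throughout, $0<V\le V_0$ for an arbitrary fixed $V_0$.

The letter $C$ denotes a positive constant that may change from line to line, and $O(g)$ is a quantity of absolute value at most $Cg$. Constants may depend on the model and on $V_0$. They never depend on $V$, the policy, the initial state, or the levels and thresholds $x,t,L,M$. When a compact family $\cT$ of transition matrices is considered, one constant serves for all of $\cT$.

\section{System model}\label{sec:model}

\subsection{Queue length evolution}

The environment $(Z[n],n\ge0)$ is an irreducible Markov chain on a finite set $\cZ$, with transition matrix $T$ and stationary law $\mu$. The law of $Z[0]$ and the integer $Q[0]\ge0$ are arbitrary. In slot $n$ the fade state is $h(Z[n])$, and the transmitter serves $S[n]\in\{0,\dots,\min(Q[n],S_{max})\}$ packets. Then $A(Z[n+1])\in\{0,\dots,A_{max}\}$ packets arrive:
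\[
Q[n+1]=Q[n]-S[n]+A(Z[n+1]).
\]
The arrival rate is $\lambda=\sum_z\mu(z)A(z)$.

Serving $s$ packets in fade state $h$ costs $P(h,s)$. This function is non-decreasing and convex in $s$, with $P(h,0)=0$. We abbreviate $P(h(z),s)$ to $P(z,s)$.

The I-model of \cite{vm}, with independent IID arrivals and fading, is the special case in which $Z[n]$ consists of the last arrival batch and the current fade state.

\subsection{The tradeoff problem}

A policy $\gamma$ chooses $S[n]$ as a function of $Z[0],\dots,Z[n]$ and of a random seed independent of the environment. Put
\[
\Qb(\gamma)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\E Q[i],\qquad
\Pb(\gamma)=\limsup_{n\to\infty}\frac1n\sum_{i<n}\E P(Z[i],S[i]).
\]
Let $c(\lambda)$ be the minimum of $\E P(Z,S)$ over random pairs with $Z\sim\mu$, $S\in\{0,\dots,S_{max}\}$ and $\E S=\lambda$. We study
\[
Q^*(V)=\inf\{\Qb(\gamma):\Pb(\gamma)\le c(\lambda)+V\}.
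\]

\section{Problem formulation}\label{sec:form}

\subsection{Breakpoints of $c(\lambda)$}

Let $\eta_1<\dots<\eta_K$ be the distinct values of the marginal costs $P(z,i)-P(z,i-1)$, for $z\in\cZ$ and $1\le i\le S_{max}$. We assume $K\ge2$, since otherwise there is no tradeoff. Let $s_j(z)$ be the number of $i$ whose marginal cost in state $z$ is at most $\eta_j$, and let $s_0=0$. Define
\[
a_j=\sum_z\mu(z)s_j(z),\qquad \Delta_j=\eta_{j+1}-\eta_j .
\]
Then $0=a_0<\dots<a_K=S_{max}$, and
\begin{equation}\label{eq:layers}
P(z,s)=\eta_1s+\sum_{j=1}^{K-1}\Delta_j(s-s_j(z))^+,\qquad
c(\lambda)=\eta_1\lambda+\sum_{j=1}^{K-1}\Delta_j(\lambda-a_j)^+ .
\end{equation}
The first identity follows by comparing marginal costs. In the second, Jensen's inequality gives ``$\ge$''. Mixing $s_{j-1}$ and $s_j$, where $a_{j-1}\le\lambda\le a_j$, gives equality.

\subsection{Stationary slots}

\begin{definition}
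A \emph{stationary slot} is a random vector $(Q,Z,S,Z')$ such that:
(i) $Q,S$ are integers, $0\le S\le\min(Q,S_{max})$, and $\E Q<\infty$;
(ii) $\Pr\{Z'=z'\mid Q,Z,S\}=T(Z,z')$;
(iii) with $Q'=Q-S+A(Z')$, the pairs $(Q',Z')$ and $(Q,Z)$ have the same law.
\end{definition}

For a stationary slot we have $Z\sim\mu$ and $\E S=\lambda$. We write
\[
F(x)=\Pr\{Q\le x\},\qquad u_j=\E(S-s_j(Z))^+,\qquad \ell_j=\E(s_j(Z)-S)^+ .
\]
Since $\ell_j-u_j=a_j-\lambda$, equation \eqref{eq:layers} shows that the \emph{excess power} of the slot is
\begin{equation}\label{eq:excess}
\E P(Z,S)-c(\lambda)=\sum_{j=1}^{K-1}\Delta_j\min(u_j,\ell_j).
\end{equation}

\begin{lemma}\label{lem:slot}
(a) If $\Qb(\gamma)<\infty$, there is a stationary slot with $\E Q\le\Qb(\gamma)$, $\E P(Z,S)\le\Pb(\gamma)$ and $S\ge\min(Q,s_1(Z))$.

(b) Suppose that under $\gamma$ the batch $S[n]$ is a fixed function of $(Q[n],Z[n])$, and that $\sup_n\E Q[n]^2<\infty$. Then the two averages converge. Their limits are $\E Q$ and $\E P(Z,S)$, for a stationary slot in which $S$ is that same function of $(Q,Z)$.
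\end{lemma}
Appendix \ref{app:slot} contains the proof.

\section{Asymptotic analysis: preliminaries}\label{sec:prelim}

\subsection{The free walks}\label{sec:walks}

For each $j$, define the walk
\[
W_j[n]=\sum_{i<n}\bigl(A(Z[i+1])-s_j(Z[i])\bigr).
\]
It has a \emph{positive (negative) cycle} if its increments have a positive (negative) sum along some closed path of $Z$ of positive probability.

Let $e^{\Lambda_j(x)}$ be the Perron eigenvalue of the matrix with entries $T(z,z')e^{x(A(z')-s_j(z))}$. Let $r_{j,x}$ be its positive right eigenvector, normalized to have $\mu$-mean one. For IID inputs, $\Lambda_j(x)=\log\E e^{x(A-s_j)}$. We use the following standard facts (see \cite[Chapters I and XI]{asmussen}).
\begin{itemize}
\item $\Lambda_j(x)$ and $r_{j,x}$ are analytic in $(x,T)$.
\item $\Lambda_j$ is convex, with $\Lambda_j(0)=0$ and $\Lambda_j'(0)=\lambda-a_j$.
\item The Perron eigenvalue is strictly increasing in each entry of the matrix.
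\item $e^{xW_j[n]-n\Lambda_j(x)}r_{j,x}(Z[n])$ is a martingale.
\end{itemize}

Fix $k\in\{1,\dots,K-1\}$. From now on we assume:
\begin{quote}
\textbf{(A)} $a_{k-1}<\lambda<a_{k+1}$; the walk $W_k$ has a positive cycle; and the walk $W_{\max(k-1,1)}$ has a negative cycle.
\end{quote}
The intervals $(a_{k-1},a_{k+1})$ cover $(0,S_{max})$. For IID inputs, the cycle conditions follow from $\Pr\{A>S_{max}\}>0$ and $\Pr\{A=0\}>0$, both of which are assumed in \cite{vm}.

Under (A), $\Lambda_k$ tends to $+\infty$ in both directions. Being analytic and convex, it is therefore strictly convex. The same holds for $\Lambda_{k-1}$ if $k\ge2$. We define:
\begin{itemize}
\item $\delta=a_k-\lambda$.
\item $\omega$ is the non-zero root of $\Lambda_k$ if $\delta\ne0$, and $\omega=0$ if $\delta=0$. It has the sign of $\delta$.
\item $v=\delta/\omega$ if $\delta\ne0$. If $\delta=0$, then $v=\sigma^2/2$, where $\sigma^2=\lim_n\operatorname{var}(W_k[n])/n$. For IID inputs, $\sigma^2=\operatorname{var}(A)+\operatorname{var}(s_k)$.
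\item For $k\ge2$, $\theta>0$ solves $\Lambda_{k-1}(-\theta)=0$. For $k=1$ we set $\theta=\infty$ and $1/\theta=0$.
\end{itemize}

We also use the functions
\[
\varphi(t)=\int_0^te^{-\omega s}\,ds,\qquad \psi(t)=\int_0^t\varphi(s)\,ds,\qquad \varphi_+(t)=\varphi(t^+).
\]
The function $\varphi$ is increasing and $\psi\ge0$. Integrating $\varphi(t+s)=\varphi(s)+e^{-\omega s}\varphi(t)=\varphi(t)+e^{-\omega t}\varphi(s)$ in $s$ gives
\begin{equation}\label{eq:add}
\psi(t+s)-\psi(t)=\psi(s)+\varphi(s)\varphi(t)=s\varphi(t)+e^{-\omega t}\psi(s).
\end{equation}

\begin{lemma}\label{lem:walk}
(a) The quantities $\omega$, $v$ and (for $k\ge2$) $\theta$ are continuous in $T$. Moreover $v>0$ and $\theta>\omega^-$, and there is an $\alpha>\omega^+$ with $\Lambda_{k+1}(\alpha)<0$.

(b) There are functions $b,d:\cZ\to\mathbb R$, continuous in $T$, with the following property. For every real $x$, the function $f(q,z)=\psi(x-q-b(z))+d(z)$ satisfies
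\[
\sum_{z'}T(z,z')f\bigl(q+A(z')-s_k(z),z'\bigr)=f(q,z)+v .
\]
\end{lemma}
Appendix \ref{app:walk} contains the proof. The test function in (b) has no singularity at $\delta=0$, and this is what makes our estimates uniform across a breakpoint.

By compactness, uniform estimates need only be proved in a small neighbourhood of each $T$. On such a neighbourhood we keep $\alpha$ fixed. The quantities $v$, $\theta-\omega^-$, $\alpha-\omega^+$ and $-\Lambda_{k+1}(\alpha)$ are then bounded away from zero.

\subsection{The truncated exponential profile}

Given $V$, put
\[
y=V/\Delta_k,\qquad u=y+\delta^-,\qquad \ell=y+\delta^+ .
\]
Define
\begin{equation}\label{eq:BPhi}
B=\frac1\omega\log\frac\ell u,\qquad \Phi=\frac1\omega-\frac{uB}\delta,\qquad N=B-\Phi+\frac\ell y .
\end{equation}
When $\delta=0$ we use the limiting values $B=v/y$ and $\Phi=v/(2y)$.

The law on $[0,t]$ with density proportional to $e^{-\omega s}$ has distribution function $\varphi(s)/\varphi(t)$ and mean $m(t)=t-\psi(t)/\varphi(t)$. Direct substitution gives
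\begin{equation}\label{eq:prof}
e^{-\omega B}=\frac u\ell,\qquad \varphi(B)=\frac v\ell,\qquad \Phi=m(B)=B-\frac\ell v\,\psi(B).
\end{equation}
In particular $0<\Phi<B$ and $N\ge\ell/y\ge1$. We write $B(y)$ and $\Phi(y)$ when $y$ varies.

\begin{lemma}\label{lem:prof}
We have $0\le m'\le1$. Also, $y_1=y-\ell/(2N)$ satisfies $y_1\ge y/2$ and $\Phi(y_1)\le\Phi(y)+2$.
\end{lemma}
\begin{proof}
We have $m'=\psi\varphi'/\varphi^2\ge0$. The ratio $\varphi'/\varphi$ decreases on $(0,\infty)$, so $\varphi(t)=\int_0^t\varphi'\ge\psi(t)\varphi'(t)/\varphi(t)$. Thus $m'\le1$.

Differentiating \eqref{eq:prof} gives $\Phi'(y)=-\psi(B)/v=-(B-\Phi)/\ell$ and $\Phi''(y)=v/(u\ell^2)$. Since $B(y)\to0$ as $y\to\infty$,
\[
|\Phi'(y)|=\int_y^\infty\frac{v\,dx}{(x+\delta^-)(x+\delta^+)^2}.
\]
Rescaling $x$ by $2$ shows that $|\Phi'(y/2)|\le4|\Phi'(y)|$. Now $y_1\ge y/2$ because $N\ge\ell/y$. Hence $\Phi(y_1)-\Phi(y)\le4(y-y_1)|\Phi'(y)|=2(B-\Phi)/N\le2$.
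\end{proof}

\subsection{Bounds on the stationary probability}

Part (a) of the first proposition replaces the geometric bound of \cite{vm}. It needs no monotonicity, and its ratio $e^\theta$ is matched by part (b).

\begin{proposition}\label{prop:geo}
Every stationary slot has the following properties.

(a) If $k\ge2$, then $F(x)\le C\ell_{k-1}e^{\theta x}$ for all real $x$.

(b) If $k\ge2$ and $S\le s_{k-1}(Z)$ on $\{Q<L\}$, then $F(L-t)\le Ce^{-\theta t}\Pr\{Q<L\}$ for $t>0$.

(c) If $S\ge s_{k+1}(Z)$ on $\{Q\ge M\}$, then $\Pr\{Q\ge M+t\}\le Ce^{-\alpha t}\Pr\{Q\ge M\}$ for $t\ge0$. For a fixed $T$ with $\delta>0$, the same holds with $(s_k,\omega)$ in place of $(s_{k+1},\alpha)$.
\end{proposition}

The second proposition expresses $F$ through the departures from the rule $s_k$. Put
\[
D=(s_k(Z)-S)^+,\qquad U=(S-s_k(Z))^+,
\]
so that $\E D=\ell_k$ and $\E U=u_k$. Fix a constant $R>A_{max}+S_{max}+\max_z|b(z)|$.

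\begin{proposition}\label{prop:cross}
For every stationary slot there is a function $\varepsilon\ge0$ with $\int\varepsilon(x)\,dx\le C$ such that, for all real $x$,
\begin{align}
vF(x)&\le\E[D\varphi_+(x-Q+R)]+\varepsilon(x),\label{eq:Fup}\\
vF(x)&\ge\E[D\varphi_+(x-Q-R)-U\varphi_+(x-Q+R)]-\varepsilon(x).\label{eq:Flow}
\end{align}
If $\E e^{\alpha'Q}<\infty$ for some $\alpha'>\omega^+$, then also
\begin{multline}\label{eq:bal}
\E[D\varphi(x-Q-R)-U\varphi(x-Q+R)]\le v\\ \le\E[D\varphi(x-Q+R)-U\varphi(x-Q-R)].
\end{multline}
\end{proposition}
The two propositions are proved in Appendices \ref{app:geo} and \ref{app:cross}.

\section{Asymptotic analysis}\label{sec:main}

We begin with an informal explanation, which the proofs do not use. By \eqref{eq:excess}, the budget allows the transmitter to serve less than $s_k(Z)$ at rate $\ell$ and more than $s_k(Z)$ at rate $u$. Consider a Brownian motion with drift $-\delta$ and variance $2v$, held in an interval by pushes at these rates. The interval has length $B$, and the mean lies at height $\Phi$ above its lower end.

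For $k\ge2$ the lower end should not be at zero, because an empty queue also wastes opportunities cheaper than $\eta_k$. Raising the interval by $L$ costs $L$ packets and reduces this waste to order $\ell e^{-\theta L}$. The waste must fit within $y$, and paying for it increases $\Phi$ by order $(B-\Phi)e^{-\theta L}$. These effects balance when $e^{\theta L}$ is of order $N$.

\subsection{The uniform formula}

For integers $S_{max}\le L<M$, let $\gamma_{L,M}$ be the policy that serves
\[
S=\begin{cases}
\min\bigl(Q,\,s_{\max(k-1,1)}(Z)\bigr),&Q<L,\\
s_k(Z),&L\le Q<M,\\
s_{k+1}(Z),&Q\ge M.
\end{cases}
\]
It is deterministic and non-decreasing in $Q$. It observes only the queue length and the fade state.

\begin{theorem}\label{thm:main}
Fix $\cZ$, $A$, $P$, $k$ and $V_0$. Let $\cT$ be a compact set of irreducible transition matrices satisfying (A). There is a constant $C$ such that, for all $T\in\cT$, all initial conditions and all $0<V\le V_0$,
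\[
\Bigl|\,Q^*(V)-\Phi-\frac1\theta\log N\,\Bigr|\le C,
\]
where $\Phi$ and $N$ are given by \eqref{eq:BPhi}. Moreover, some policy $\gamma_{L,M}$ meets the power constraint and has $\Qb(\gamma_{L,M})\le Q^*(V)+C$.
\end{theorem}

The lower bound is proved in Appendix \ref{app:lower} and the upper bound in Appendix \ref{app:upper}. We stress that $\delta$ may vanish and change sign within $\cT$.

\begin{remark}
In the IID model of \cite{vm}, every batch size in $\{0,\dots,A_{max}\}$ has positive probability and $A_{max}>S_{max}$. Under $\gamma_{L,M}$ the queue can then rise by one from every state, fall from every positive state, and stay at zero. Its second moments are bounded (Appendix \ref{app:upper}). Hence $\gamma_{L,M}$ is admissible, and Theorem \ref{thm:main} also holds for the restricted problem of \cite{vm}.
\end{remark}

\begin{corollary}\label{cor:cases}
Assume (A).

(a) (Case 3.) If $\lambda=a_k$, then as $V\downarrow0$,
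\[
Q^*(V)=\frac{\Delta_k\sigma^2}{4V}+\frac1\theta\log\frac1V+O(1).
\]

(b) (Case 2.) If $a_k<\lambda<a_{k+1}$, then as $V\downarrow0$,
\[
Q^*(V)=\frac1{|\omega|}\log\frac1V+O(1).
\]

(c) (Transition.) Let the transition matrix tend to an irreducible one that satisfies (A) with $\lambda=a_k$ and has variance constant $\sigma^2$. Let $V\downarrow0$ at the same time, with $\Delta_k\delta/V\to x\in\mathbb R$. Then $VQ^*(V)\to\frac12\Delta_k\sigma^2\Psi(x)$, where $\Psi(0)=1/2$ and
\[
\Psi(x)=\frac{x-\log(1+x)}{x^2}\quad(x>0),\qquad
\Psi(x)=\frac{(1+|x|)\log(1+|x|)-|x|}{x^2}\quad(x<0).
\]
\end{corollary}
\begin{proof}
In (a), $\Phi=\Delta_k\sigma^2/(4V)$ and $N=\Phi+1$.

In (b), $\ell=y$ and $B=|\omega|^{-1}\log(1+|\delta|/y)$. Also $B-\Phi=\psi(B)/\varphi(B)\le1/|\omega|$, so $N$ is bounded.

In (c), $\Phi=(v/y)\Psi(\delta/y)$, the function $\Psi$ is continuous, and $v\to\sigma^2/2$. Finally $B\le v/y$, so $1\le N\le C/V$.
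\end{proof}

The $1/V$ law is therefore not confined to the breakpoints themselves. It holds throughout a window $|\lambda-a_k|=O(V)$.

\subsection{The shape of the stationary distribution}

In \cite{vm} the growth rates are explained through the stationary distribution of an auxiliary M/M/1 queue, and the connection with the slotted model is left heuristic. The next result determines this distribution in the slotted model, up to a bounded Wasserstein distance.

\begin{proposition}\label{prop:shape}
In the setting of Theorem \ref{thm:main}, let $F^*$ be the distribution function of $\theta^{-1}\log N+\zeta$, where $\zeta$ has density proportional to $e^{-\omega s}$ on $[0,B]$. Suppose that a stationary slot has excess power at most $V$ and $\E Q\le Q^*(V)+\Gamma$, with $\Gamma\ge0$. Then
\[
\int|F(x)-F^*(x)|\,dx\le C(1+\Gamma).
\]
\end{proposition}
The proof is in Appendix \ref{app:lower}. In Case 3, $F^*$ is the uniform law on an interval of length $\Delta_k\sigma^2/(2V)$ whose lower end is at $\theta^{-1}\log(1/V)+O(1)$.

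\subsection{Case 1}

When $\lambda<a_1$ is fixed, $Q^*(V)$ is bounded and a finer estimate is needed. Let $Q_0$ be the average queue length of the policy $\gamma_0$ that serves $\min(Q,s_1(Z))$.

\begin{proposition}\label{prop:case1}
Fix $T$ satisfying (A) with $k=1$ and $\lambda<a_1$. Then as $V\downarrow0$,
\[
Q^*(V)=Q_0-\frac{V}{\Delta_1\delta\omega}\log\frac1V+O(V).
\]
This is attained by a random choice, made at time zero, between $\gamma_0$ and a policy $\gamma_{L,M}$.
\end{proposition}
The proof is in Appendix \ref{app:case1}.

\subsection{Examples}

The numerical example of \cite{vm} has $P(h,s)=1.28h^{-2}(10^{s/4}-1)$ and $S_{max}=2$. The fade state is $0.1$ with probability $0.6$ and $1$ otherwise, and arrivals are binomial with $A_{max}=5$. The breakpoints are $0.4$, $0.8$ and $1.4$.

At $\lambda=a_2=0.8$ we have $\Delta_2\approx97.85$ and $\sigma^2=0.672+0.96$. The equation $(0.84+0.16e^{-\theta})^5(0.6+0.4e^\theta)=1$ gives $\theta\approx1.03$. The coefficients of $1/V$ and $\log(1/V)$ in Corollary \ref{cor:cases}(a) are thus about $39.9$ and $0.97$. For the neighbouring rates $0.78$ and $0.82$ considered in \cite{vm}, the transition scale is $V=\Delta_2|\delta|\approx2$.

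Our second example shows that the bounded remainder cannot in general be replaced by a constant plus $o(1)$.

\begin{proposition}\label{prop:osc}
Let $S_{max}=1$, with IID Bernoulli$(\lambda)$ arrivals. Let the fading be IID and independent of the arrivals, with two states of different cost. Suppose that the cheaper state has probability $a$, where $0<a<\lambda<1$. Then (A) holds with $k=1$, and $Q^*(V)-|\omega|^{-1}\log(1/V)$ has no limit as $V\downarrow0$.
\end{proposition}
The proof is in Appendix \ref{app:osc}.

\section{Summary and conclusions}\label{sec:concl}

For a single link with finitely many rates and finite-state Markov inputs satisfying (A), the minimum average queue length is $\Phi+\theta^{-1}\log N+O(1)$. The first term is the mean of a walk confined between two thresholds. The second is a reserve of packets that protects the cheapest transmission opportunities. Memory, randomization and non-monotone rules can together save only a bounded number of packets over a two-threshold policy.

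The thresholds depend on the input statistics, and we have not made the constant in Theorem \ref{thm:main} explicit. Admission control and systems with several queues are not treated here.

\appendices

\section{Proofs for Sections \ref{sec:form} and \ref{sec:prelim}}

\subsection{Proof of Lemma \ref{lem:slot}}\label{app:slot}

Average the laws of $(Q[i],Z[i],S[i],Z[i+1])$ over $i<n$. If $\Qb(\gamma)<\infty$, these averages are tight on a countable set, so a subsequence converges in total variation. Property (ii) passes to the limit. So does (iii), because the two marginals differ by at most $1/n$ in total variation. Fatou's lemma and the boundedness of $P$ give $\E Q\le\Qb(\gamma)$ and $\E P(Z,S)\le\Pb(\gamma)$.

To obtain the last property in (a), run a second queue on the same inputs, with
\[
\tilde S[n]=\min\bigl(\tilde Q[n],\max(S[n],s_1(Z[n]))\bigr).
\]
By induction $\tilde Q[n]\le Q[n]$. Also $(\tilde S[n]-s_j(Z[n]))^+\le(S[n]-s_j(Z[n]))^+$ for $j\ge1$. Take limits for both queues along a common subsequence. The second slot has no larger $\E Q$ and no larger $u_j$. Its power is no larger either, since the power of a stationary slot is $\eta_1\lambda+\sum_j\Delta_ju_j$.

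In (b), $(Q[n],Z[n])$ is a countable Markov chain, so the Ces\`aro averages of its transition probabilities converge. By tightness, the whole sequence of averaged laws converges. The bound on second moments gives convergence of the means. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:walk}}\label{app:walk}

The function $\Lambda_k(x)/x$, with value $-\delta$ at $0$, is strictly increasing in $x$ and continuous in $(x,T)$. Its unique zero is $\omega$, which is therefore continuous in $T$. The same argument applies to $\theta$.

If $k\ge2$ and $\omega<0$, monotonicity of the Perron eigenvalue gives $\Lambda_{k-1}(\omega)<\Lambda_k(\omega)=0$, so $\omega>-\theta$. If $\omega>0$, it gives $\Lambda_{k+1}(\omega)<0$, and we take $\alpha$ slightly above $\omega$. If $\omega\le0$, any small $\alpha>0$ works, because $\Lambda_{k+1}'(0)<0$.

Let $b(z)=\omega^{-1}\log r_{k,\omega}(z)$. At $\omega=0$ this means $\partial_x\log r_{k,x}(z)|_{x=0}$. Since $r_{k,0}=1$, the function $b$ is continuous in $T$. Put
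\[
\xi=A(Z')-s_k(Z)+b(Z')-b(Z),
\]
where $Z\sim\mu$ and $Z'\sim T(Z,\cdot)$. For $\omega\ne0$, the eigenvector equation says that $\E[e^{\omega\xi}\mid Z]=1$. For $\omega=0$, its derivative at $x=0$ says that $\E[\xi\mid Z]=0$. In both cases $\E[\varphi(-\xi)\mid Z]=0$. By \eqref{eq:add}, for every $t$,
\[
\E[\psi(t-\xi)\mid Z=z]-\psi(t)=\E[\psi(-\xi)\mid Z=z]=:\nu(z).
\]

We claim that $\E\nu(Z)=v$. If $\omega\ne0$, then $\E\nu(Z)=\omega^{-2}\E[e^{\omega\xi}-1-\omega\xi]=\delta/\omega$. If $\omega=0$, then $W_k$ differs by a bounded amount from a martingale with increments $\xi$, so $\E\nu(Z)=\E\xi^2/2=\sigma^2/2$.

Thus $v=\E\psi(-\xi)$ is continuous in $T$. It is positive, because $\xi$ has a non-zero sum along a positive cycle. Finally, let $d$ be the solution of the Poisson equation $Td-d=v-\nu$ with $\mu$-mean zero. It is continuous in $T$, and (b) follows. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:geo}}\label{app:geo}

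\emph{An occupation bound.} Let $(X,\beta)$ be one of $(-W_{k-1},\theta)$ with $k\ge2$, $(W_{k+1},\alpha)$, or $(W_k,\omega)$ with $\delta>0$. Write $\Lambda$ for the logarithmic Perron eigenvalue of $X$. In each case $\Lambda(\beta)\le0$ and $\Lambda(\beta/2)<0$. Put
\[
g(t,z)=\sum_{n\ge0}\Pr\{X[n]\ge t\mid Z[0]=z\}.
\]
We claim that, for all real $t$,
\begin{equation}\label{eq:green}
g(t,z)\le C(1+t^-)\qquad\text{and}\qquad g(t,z)\le Ce^{-\beta t}.
\end{equation}
By the exponential martingale, the $n$th term is at most $\min(1,Ce^{-\beta t/2+n\Lambda(\beta/2)})$. Summing proves the first bound, and hence the second for $t\le0$.

For $t>0$, the process $e^{\beta X[n]}r(Z[n])$, with $r$ the corresponding eigenvector, is a positive supermartingale. So $X$ reaches $[t,\infty)$ with probability at most $Ce^{-\beta t}$. Its overshoot is at most $A_{max}+S_{max}$. The strong Markov property and the first bound now give the second.

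\emph{Part (a).} Take $X=-W_{k-1}$ and $G(q,z)=g(q-x,z)$, which is non-increasing in $q$. Let $\hat Q=Q+A(Z')-s_{k-1}(Z)$. Conditioning on the first step of the walk gives
\begin{equation}\label{eq:Gstep}
\E[G(\hat Q,Z')\mid Q,Z,S]=G(Q,Z)-\I\{Q\le x\}.
\end{equation}
Put $f(q,z)=C_0e^{\theta(x-q)}r_{k-1,-\theta}(z)-G(q,z)$. If the constant $C_0$ is large, \eqref{eq:green} yields
\[
0\le f(q,z)-f(q+1,z)\le Ce^{\theta(x-q)}.
\]
The first term of $f$ has zero drift under the step $Q\to\hat Q$, and $f$ is bounded on $q\ge-S_{max}$. By \eqref{eq:Gstep} and stationarity,
\[
F(x)=\E[f(\hat Q,Z')-f(Q',Z')]\le Ce^{\theta x}\,\E(Q'-\hat Q)^+=Ce^{\theta x}\ell_{k-1}.
\]

\emph{Part (b).} Take $x=L-t$ and $f(q,z)=G(q,z)\I\{q<L\}$. On $\{Q<L\}$ we have $Q'\ge\hat Q$, so by \eqref{eq:Gstep} the conditional drift of $f$ is at most $-\I\{Q\le x\}$. On $\{Q\ge L\}$ we have $f(Q,Z)=0$ and $Q'\ge L-S_{max}$, so $f(Q',Z')\le Ce^{-\theta t}\I\{Q'<L\}$. The mean drift is zero, which proves (b).

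\emph{Part (c).} Take $X=W_{k+1}$ and $f(q,z)=g(M+t-q,z)\I\{q\ge M\}$. This is integrable, by \eqref{eq:green} and $\E Q<\infty$. On $\{Q\ge M\}$ we have $Q'\le Q+A(Z')-s_{k+1}(Z)$, so the conditional drift is at most $-\I\{Q\ge M+t\}$. On $\{Q<M\}$ we have $f(Q,Z)=0$ and $f(Q',Z')\le Ce^{-\alpha t}\I\{Q'\ge M\}$. Again the mean drift is zero. The variant follows in the same way with $X=W_k$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:cross}}\label{app:cross}

Let $f$ be as in Lemma \ref{lem:walk}(b). Now put $\hat Q=Q+A(Z')-s_k(Z)$, so that $Q'=\hat Q+D-U$. Both $\hat Q+b(Z')$ and $Q'+b(Z')$ lie within $R$ of $Q$. Since $\psi'=\varphi$ is increasing,
\begin{multline}\label{eq:mvt}
D\varphi(x-Q-R)-U\varphi(x-Q+R)\le f(\hat Q,Z')-f(Q',Z')\\
\le D\varphi(x-Q+R)-U\varphi(x-Q-R).
\end{multline}
For $q\ge0$ we have $\psi(-q)\le q^2e^{\omega^+q}$. So under the moment hypothesis, $f(Q,Z)$ is integrable. By Lemma \ref{lem:walk}(b) and stationarity, the middle term of \eqref{eq:mvt} then has mean $v$. This proves \eqref{eq:bal}.

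For a general slot, use $f_0(q,z)=f(q,z)\I\{q\le x\}$, which is bounded on $q\ge-S_{max}$. Stationarity gives
\begin{equation}\label{eq:f0}
\E[f_0(\hat Q,Z')-f_0(Q,Z)]=\E[f_0(\hat Q,Z')-f_0(Q',Z')].
\end{equation}
We split according to three events.
\begin{itemize}
\item On $\{Q<x-R\}$, $f_0=f$ at all three points, and $\varphi=\varphi_+$ in \eqref{eq:mvt}.
\item On $\{Q>x+R\}$, $f_0$ vanishes at all three points, and $\varphi_+(x-Q\pm R)=0$.
\item On $\{|Q-x|\le R\}$, all of these quantities are $O(1)$.
\end{itemize}
Put $\varepsilon(x)=C\Pr\{|Q-x|\le R\}$, whose integral is $2RC$. Up to an error $\varepsilon(x)/2$, the left side of \eqref{eq:f0} equals $vF(x)$. Up to the same error, the right side lies between the means of the outer terms of \eqref{eq:mvt}, with $\varphi_+$ in place of $\varphi$. This gives \eqref{eq:Flow}. Dropping the non-positive term in the upper bound gives \eqref{eq:Fup}. \hfill$\blacksquare$

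\section{Proofs for Section \ref{sec:main}}

\subsection{The lower bound in Theorem \ref{thm:main}, and Proposition \ref{prop:shape}}\label{app:lower}

By Lemma \ref{lem:slot}(a), it suffices to consider a stationary slot with excess power at most $V$. We have $\min(u_k,\ell_k)=\ell_k-\delta^+$. By \eqref{eq:excess} we may therefore write
\[
\ell_k=(1-\tau)\ell,\qquad 0\le\tau\le y/\ell .
\]

Suppose that $k\ge2$. Then $\min(u_{k-1},\ell_{k-1})=\ell_{k-1}$, so \eqref{eq:excess} also gives $\Delta_{k-1}\ell_{k-1}\le\Delta_k\tau\ell$. By Proposition \ref{prop:geo}(a), $F(x)\le C\tau\ell e^{\theta x}$ for all $x$. In particular $\tau>0$. Put
\[
L=\theta^{-1}\log(1/\tau),\qquad Y=R+(L-Q)^+ .
\]
Since $D\le S_{max}$ and $\E D\le\ell$, we get $\E[D;Y\ge t]\le C\ell e^{-\theta t}$ for all $t\ge0$. We also have $\psi(Y)\le Y^2e^{\omega^-Y}$, $\theta>\omega^-$ and $u\le C$. Hence
\begin{equation}\label{eq:Y}
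\E\bigl[D(vY+u\psi(Y))\bigr]\le C\ell .
\end{equation}
If $k=1$, put $L=0$ and $Y=R$. Then \eqref{eq:Y} is immediate.

In both cases $x-Q+R\le x-L+Y$. So \eqref{eq:Fup} gives
\[
\bigl(vF(x)-\ell_k\varphi_+(x-L)\bigr)^+\le\E\bigl[D\bigl(\varphi_+(x-L+Y)-\varphi_+(x-L)\bigr)\bigr]+\varepsilon(x).
\]
Integrate over $x\le L+B$. The first term on the right contributes $\E[D(\psi(B+Y)-\psi(B))]$. By \eqref{eq:add} and \eqref{eq:prof},
\[
\psi(B+Y)-\psi(B)=\frac{vY+u\psi(Y)}{\ell}.
\]
Together with \eqref{eq:Y}, this yields
\begin{equation}\label{eq:dom}
\int_{-\infty}^{L+B}\Bigl(F(x)-\frac{\ell_k}v\varphi_+(x-L)\Bigr)^+dx\le C .
\end{equation}
Consequently,
\begin{align*}
\E Q&\ge L+B-\int_{-\infty}^{L+B}F(x)\,dx\ \ge\ L+B-(1-\tau)\frac\ell v\psi(B)-C\\
&=\Phi+L+\tau(B-\Phi)-C .
\end{align*}
For $k=1$ this is the required bound.

For $k\ge2$, note that $\tau(B-\Phi)=\tau N-\tau\ell/y\ge\tau N-1$. Put $t=L-\theta^{-1}\log N$, so that $\tau N=e^{-\theta t}$. Since $t+e^{-\theta t}\ge|t|-C$ for all real $t$, we obtain
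\begin{equation}\label{eq:lower}
\E Q\ge\Phi+\theta^{-1}\log N+\bigl|L-\theta^{-1}\log N\bigr|-C .
\end{equation}
This proves the lower bound. Inequality \eqref{eq:lower} also holds for $k=1$, where $L=\theta^{-1}\log N=0$.

\emph{Proof of Proposition \ref{prop:shape}.} We use the upper bound of Theorem \ref{thm:main}, which is proved independently below. It gives $\E Q\le\Phi+\theta^{-1}\log N+\Gamma+C$. By \eqref{eq:lower}, $|L-\theta^{-1}\log N|\le\Gamma+C$.

Let $F_L(x)=\min(1,\ell\varphi_+(x-L)/v)$, which is the distribution function of $L+\zeta$. By \eqref{eq:dom} and $\ell_k\le\ell$, we have $\int(F-F_L)^+\le C$. Therefore
\[
\int|F-F_L|=2\int(F-F_L)^++\E Q-L-\Phi\le2\Gamma+C .
\]
Finally, $\int|F_L-F^*|=|L-\theta^{-1}\log N|\le\Gamma+C$. \hfill$\blacksquare$

\subsection{The upper bound in Theorem \ref{thm:main}}\label{app:upper}

Put $R_1=|\cZ|(A_{max}+S_{max})$.

\begin{lemma}\label{lem:policy}
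Let $L>R_1+S_{max}$ if $k\ge2$, and let $L=S_{max}$ if $k=1$. Let $w=M-L>2R$. Then Lemma \ref{lem:slot}(b) applies to $\gamma_{L,M}$. Its stationary slot satisfies, for a constant $C_1$,
\begin{gather}
\ell_k\varphi(w-2R)\le v\le\ell_k\varphi(w+C_1),\label{eq:rate}\\
\E Q\le L+m(w)+C,\label{eq:mean}\\
\E P(Z,S)-c(\lambda)\le\Delta_k(\ell_k-\delta^+)+C\ell_ke^{-\theta L}.\label{eq:pow}
\end{gather}
The last term in \eqref{eq:pow} is zero if $k=1$.
\end{lemma}

\begin{proof}
\emph{Step 1: moments.} Considering the last visit below $M$ gives
\[
Q[n]\le\max(Q[0],M+A_{max})+\max_{i\le n}\bigl(W_{k+1}[n]-W_{k+1}[i]\bigr).
\]
The last maximum exceeds $t$ with probability at most $\sum_{i\le n}Ce^{-\alpha t+(n-i)\Lambda_{k+1}(\alpha)}\le Ce^{-\alpha t}$. So Lemma \ref{lem:slot}(b) applies. By Proposition \ref{prop:geo}(c), the slot satisfies the moment hypothesis for \eqref{eq:bal}, and $\E(Q-M)^+\le C$.

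\emph{Step 2: $D$ and $U$ act near the thresholds.} Under this policy, $D>0$ implies $Q<L$, and $U>0$ implies $Q\ge M$. Start the chain $(Q[n],Z[n])$ from the law of the slot, which is invariant.

Suppose that $k\ge2$. From any state, $Z$ reaches a state with $s_k>s_{k-1}$ in fewer than $|\cZ|$ steps, with probability at least $1/C$. If $Q[0]<L-R_1$, the queue is still below $L$ at that time, so $D\ge1$ then. A union bound over the $|\cZ|$ times gives $\Pr\{Q<L-R_1\}\le C\ell_k$. Proposition \ref{prop:geo}(b), applied at the level $L-R_1$, now gives
\begin{equation}\label{eq:lowtail}
F(L-t)\le C\ell_ke^{-\theta t},\qquad t>R_1 .
\end{equation}
For every $k$, the same argument with a state where $s_{k+1}>s_k$ gives $\Pr\{Q\ge M+R_1\}\le Cu_k$. We apply Proposition \ref{prop:geo}(c) at the level $M+R_1$. Altogether, for $t\ge0$,
\begin{equation}\label{eq:tails}
\E[D;L-Q\ge t]\le C\ell_ke^{-\theta t}\quad(k\ge2),\qquad
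\E[U;Q-M\ge t]\le Cu_ke^{-\alpha t}.
\end{equation}
For $t\le R_1$ these bounds follow from $\E D=\ell_k$ and $\E U=u_k$.

Fix $\beta_0\in(\omega^-,\theta)$ and $\beta_1\in(\omega^+,\alpha)$, constant on a neighbourhood of $T$. There is then a constant $C_2>0$ such that
\[
\E[De^{\beta_0(L-Q)}]\le\ell_ke^{\beta_0C_2},\qquad \E[Ue^{\beta_1(Q-M)}]\le u_ke^{\beta_1C_2}.
\]
This follows from \eqref{eq:tails}, except that for $k=1$ the first bound follows from $L-Q\le S_{max}$.

\emph{Step 3: proof of \eqref{eq:rate}.} Take $x=M-R$ in the left inequality of \eqref{eq:bal}. We have $U\varphi(M-Q)\le0$ and $D\varphi(M-2R-Q)\ge D\varphi(w-2R)$. This gives the left inequality of \eqref{eq:rate}.

For the right inequality, fix a real $t$. On $s>0$, the map $s\mapsto\varphi(t+\beta_0^{-1}\log s)$ is increasing and concave, because $\beta_0>\omega^-$. The map $s\mapsto\varphi(t-\beta_1^{-1}\log s)$ is decreasing and convex, because $\beta_1>\omega^+$. Jensen's inequality, under the laws weighted by $D$ and by $U$, gives
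\[
\E[D\varphi(t+L-Q)]\le\ell_k\varphi(t+C_2),\qquad \E[U\varphi(t+M-Q)]\ge u_k\varphi(t-C_2).
\]
If a weight vanishes almost surely, the corresponding bound is trivial. Now take $x=M+R+C_2$ in the right inequality of \eqref{eq:bal}. We obtain $v\le\ell_k\varphi(w+2R+2C_2)$.

\emph{Step 4: proof of \eqref{eq:mean}.} For $x\le M-R$, the term containing $U$ in \eqref{eq:Flow} vanishes. So $vF(x)\ge\ell_k\varphi_+(x-L-R)-\varepsilon(x)$ there. Integrating,
\[
\E Q=M-R-\int_{-\infty}^{M-R}F(x)\,dx+\E(Q-M+R)^+\le M-\frac{\ell_k}v\psi(w-2R)+C .
\]
Put $w'=w+C_1$. By \eqref{eq:rate}, $\ell_k/v\ge1/\varphi(w')$. By convexity, $\psi(w-2R)\ge\psi(w')-(C_1+2R)\varphi(w')$. Hence $\E Q\le L+m(w')+C$, and \eqref{eq:mean} follows from $m'\le1$.

\emph{Step 5: proof of \eqref{eq:pow}.} For $j>k$ we have $u_j=0$. For $1\le j<k$, the event $S<s_j(Z)$ forces $Q<S_{max}$. So $\ell_j\le S_{max}F(S_{max})\le C\ell_ke^{-\theta L}$ by \eqref{eq:lowtail}. Substituting in \eqref{eq:excess} completes the proof.
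\end{proof}

We now choose the thresholds. Let $y_1=y-\ell/(2N)$ and $w=\lceil B(y_1)+2R\rceil$. For $k\ge2$, let $L=\lceil\theta^{-1}\log N+C_3\rceil$, where $C_3>R_1+S_{max}$ is a large constant. For $k=1$, let $L=S_{max}$.

By \eqref{eq:rate} and \eqref{eq:prof},
\[
\ell_k\le v/\varphi(B(y_1))=y_1+\delta^+\le\ell .
\]
By \eqref{eq:pow}, the excess power is at most
\[
V-\frac{\Delta_k\ell}{2N}+\frac{Ce^{-\theta C_3}\ell}{N},
\]
where the last term is absent for $k=1$. This is at most $V$ once $C_3$ is large enough. By \eqref{eq:mean} and Lemma \ref{lem:prof},
\[
\Qb(\gamma_{L,M})\le L+\Phi(y_1)+C\le\Phi+\theta^{-1}\log N+C .
\]
Together with \eqref{eq:lower}, this proves Theorem \ref{thm:main}. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:case1}}\label{app:case1}

Here $k=1$, and $\delta,\omega>0$ are fixed. Step 1 above, with $(W_1,\omega/2)$ in place of $(W_{k+1},\alpha)$, shows that Lemma \ref{lem:slot}(b) applies to $\gamma_0$. By \eqref{eq:excess}, this policy has zero excess power.

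\emph{An identity.} We claim that every stationary slot with $S\ge\min(Q,s_1(Z))$ satisfies
\begin{equation}\label{eq:id}
\E Q=Q_0-\E[UQ]/\delta+O(u_1).
\end{equation}
By Proposition \ref{prop:geo}(c) with $M=S_{max}$, such a slot has $\Pr\{Q\ge t\}\le Ce^{-\omega t}$.

For $0<\beta<1$, let $J_\beta(q,z)$ be the mean of $\sum_n\beta^nQ[n]$ under $\gamma_0$ started from $(q,z)$. Run two copies on the same inputs, from $q$ and from $q+1$. They differ by one up to and including the first time $\tau$ at which the lower copy is below $s_1(Z[\tau])$. After that they agree.

Up to time $\tau$ the lower copy equals $q+W_1[n]\ge0$, and at time $\tau$ it lies in $[0,S_{max})$. By the Poisson equation, $W_1[n]+n\delta$ is a martingale with bounded increments plus a bounded term. Optional stopping at $\min(\tau,n)$ shows that $\E\tau<\infty$. Optional stopping at $\tau$ then gives $\delta\,\E\tau=q+O(1)$. Hence, as $\beta\uparrow1$,
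\begin{equation}\label{eq:J}
0\le J_\beta(q+1,z)-J_\beta(q,z)\ \uparrow\ \E\tau+1=q/\delta+O(1).
\end{equation}

From the state $(Q,Z)$ of the slot, $\gamma_0$ would move to $(Q'+U,Z')$. By stationarity,
\[
(1-\beta)\E J_\beta(Q,Z)=\E Q+\beta\,\E[J_\beta(Q'+U,Z')-J_\beta(Q',Z')].
\]
For the slot of $\gamma_0$, the right side equals $Q_0$. Both slots have $Z\sim\mu$ and finite second moments. So by \eqref{eq:J}, their values of $\E J_\beta(Q,Z)$ differ by an amount that is bounded in $\beta$. The left side therefore tends to $Q_0$ as $\beta\uparrow1$. Monotone convergence on the right, with $|Q'-Q|\le C$, gives \eqref{eq:id}.

\emph{Lower bound.} Take the slot given by Lemma \ref{lem:slot}(a). By \eqref{eq:excess}, $u_1\le y$. For small $y$,
\[
\E[UQ]=\sum_{i\ge1}\E[U;Q\ge i]\le\sum_{i\ge1}\min(y,Ce^{-\omega i})\le\frac y\omega\log\frac1y+Cy .
\]
Since $y=V/\Delta_1$, the lower bound follows from \eqref{eq:id}.

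\emph{Upper bound.} Consider $\gamma_{L,M}$ with $L=S_{max}$. Its excess power is $\Delta_1u_1$. By \eqref{eq:id}, its average queue length is at most $Q_0-u_1(M/\delta-C)$.

The right inequality of \eqref{eq:rate} reads $\delta\le(\delta+u_1)(1-e^{-\omega(w+C_1)})$. It follows that $u_1\ge\delta e^{-\omega(M+C_1)}$. Choose $M=\lfloor\omega^{-1}\log(\delta/y)-C_1\rfloor$, which exceeds $L+2R$ for small $V$. Then $u_1\ge y$.

Use this policy with probability $y/u_1$, and use $\gamma_0$ otherwise. The excess power is exactly $V$, and the average queue length is at most $Q_0-y(M/\delta-C)$. This is the required bound. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{prop:osc}}\label{app:osc}

Threshold optimality is known for models of this kind \cite{lcl}. We give a direct derivation of the curve.

Here $K=2$ and $a_1=a$. The walk $W_1$ has cycles of length one with increments $+1$ and $-1$, so (A) holds. We have $\omega=-\log\rho$, where $\rho=\lambda(1-a)/(a(1-\lambda))>1$.

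Take a slot as in Lemma \ref{lem:slot}(a), and let $p_i=\Pr\{Q-S=i\}$. By stationarity, $Q$ is independent of the current fade state, and it has the law of $Q-S$ plus an independent arrival. Hence
\[
\lambda p_i=\Pr\{Q=i+1,S=1\}\ge a\Pr\{Q=i+1\}=a\bigl(\lambda p_i+(1-\lambda)p_{i+1}\bigr).
\]
This says that $p_{i+1}\le\rho p_i$. The excess power is $\Delta_1\ell_1=\Delta_1a(1-\lambda)p_0$. Put
\[
V_i=\frac{\Delta_1a(1-\lambda)}{1+\rho+\dots+\rho^i}.
\]
Then $\Pr\{Q-S\le i\}\le V/V_i$, and so
\begin{equation}\label{eq:poly}
Q^*(V)\ge\lambda+\sum_{i\ge0}(1-V/V_i)^+ .
\end{equation}

For $n\ge1$, consider the policy that uses the cheap state whenever $Q>0$, and the expensive state exactly when $Q>n$. It has $p_{i+1}=\rho p_i$ for $i<n$, and $p_i=0$ for $i>n$. It therefore attains \eqref{eq:poly} at $V=V_n$. The right side of \eqref{eq:poly} is affine on $[V_{n+1},V_n]$, so mixtures of two consecutive policies attain it throughout this interval. Thus $Q^*$ is affine on $[V_{n+1},V_n]$.

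Let $r(V)=Q^*(V)-\log(1/V)/\log\rho$. Since $V_n/V_{n+1}\to\rho$,
\[
r(V_n)+r(V_{n+1})-2r\Bigl(\frac{V_n+V_{n+1}}2\Bigr)\longrightarrow\frac1{\log\rho}\log\frac{4\rho}{(1+\rho)^2}\ne0 .
\]
The function $r$ is bounded by Corollary \ref{cor:cases}(b). If it converged as $V\downarrow0$, the left side would tend to zero. Hence $r$ has no limit. \hfill$\blacksquare$

\end{document}
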